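# Eigenvectors of a residual moment matrix reveal Fisher's subspace for elliptical groups with different scatter matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of the kurtosis matrix can locate Fisher's discriminant subspace without labels when the groups have proportional scatter matrices, but in general they miss it when these matrices differ. We construct a $p\times p$ matrix, obtained from moments by one linear least-squares fit, that removes this bias exactly. For every mixture of at most $k$ elliptical distributions in dimension $p\ge2$, with distinct centres and enough finite moments, its eigenvectors with nonzero eigenvalue span Fisher's subspace. The weights, scatter matrices and generators are arbitrary and unknown, and the groups may overlap. The order of the moments used is polynomial in $k$ and independent of $p$. The general bound on this order is very large. However, order $O(k^2)$ suffices for normal groups with affinely independent means, and for almost all centres and scatter matrices when $p\ge3k-1$. With twice as many finite moments, the estimated subspace is $\sqrt n$-consistent.

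*AMS subject classifications:* 62H30, 62H12

*Keywords:* Cluster analysis; Dimension reduction; Elliptical mixture; Fisher subspace; Kurtosis matrix; Stein identity

## 1. Introduction

Suppose that a sample in $\mathbb R^p$ comes from $k$ populations and that the labels are not observed. With the labels, one would reduce the dimension by projecting on Fisher's discriminant subspace. It is natural to ask whether this subspace can be found without them, and without numerical search, from the eigenvectors of a matrix.

Peña and Prieto [14] proposed searching for directions of extreme kurtosis. Peña, Prieto and Viladomat [15] replaced the search by the eigenvectors of a kurtosis matrix, and related these to Fisher's subspace for elliptical groups with a common scatter matrix. Caussinus and Ruiz-Gazen [7] and Tyler et al. [17] obtained results of the same kind for other pairs of scatter functionals. This theory has two limitations. For some parameters the informative eigenvalues coincide with the others; see Becquart et al. [1]. More seriously, the groups must share one shape. Section 3.3 of [15] shows that a difference between the scatter matrices perturbs the eigenvectors, and that paper ends by asking for a modified matrix that is less affected.

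The other results that we know concern normal groups. With a common covariance matrix, the non-normal directions can be read from unfoldings of the cumulant tensors [9]. With different covariance matrices, Brubaker and Vempala [4] find directions close to Fisher's subspace when the overlap is small. Ge, Huang and Kakade [10] find the span of the means for randomly perturbed parameters when $p$ is at least of order $k^2$. The algorithms of [2,12] cover all normal mixtures, but they search over the parameters.

In this paper we answer the question of [15] in its elliptical model, with arbitrary scatter matrices and generators, assuming $p\ge2$, distinct centres and enough finite moments. We define a matrix whose range is exactly Fisher's subspace in standardized coordinates. Its construction needs only an upper bound on $k$. There are no exceptional weights, and no separation is required. The price is that moments beyond the fourth are used, which is unavoidable for $k\ge3$.

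The matrix measures the failure of Stein's identity, as does the non-Gaussian component analysis of Blanchard et al. [3]. The new step is to let the data choose the identity from a linear family, and to prove that the family is rich enough to absorb the scatter matrices but cannot absorb the centres. The proof eliminates groups by applying differential operators to a generating function. Liu and Moitra [11] used this device for normal mixtures, and the elimination of unknown functions by differentiation goes back to Abel; see [16].

Section 2 reviews the kurtosis matrix and defines the new one. Section 3 gives its cluster properties and the convergence of its estimator. Section 4 shows that changing the weights in the kurtosis matrix cannot achieve the same, and Section 5 contains final remarks. The longer proofs are in the appendices.

## 2. Kurtosis matrices and moment identities

Let $X$ have mean $\mu$ and nonsingular covariance matrix $\Sigma$, and put $Z=\Sigma^{-1/2}(X-\mu)$. The kurtosis matrix of Cardoso [6] and Móri et al. [13] is
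$$K=E(Z^TZ\,ZZ^T).$$

If $Z$ is normal, Stein's identity gives $E\{(u^TZ-u^Tt)e^{t^TZ}\}=0$ for all $u$ and $t$. For general $Z$, the Laplacian of the cubic term of this expression in $t$ equals $t^T\{K-(p+2)I\}u$. Thus $K$ records part of the error in one fixed identity. We replace the correction $u^Tt$ by a fitted polynomial.

Fix positive integers $m$ and $D$, and assume finite moments of order $m+D$. Let $\mathcal G_m$ be the space of real polynomials $g(z,t)$, $z,t\in\mathbb R^p$, of total degree at most $m$ and with $g(z,0)=0$. Expanding the exponential formally, define
$$r_{u,g}(t)=\text{the terms of degree at most }D\text{ in }\ E\big[\{u^TZ-g(Z,t)\}e^{t^TZ}\big].$$
We use the rotation-invariant norm $\|\sum a_\beta t^\beta\|^2=\sum\beta!\,a_\beta^2$. The *residual moment matrix* $K_{m,D}$ is the symmetric matrix defined by
$$u^TK_{m,D}\,u=\min_{g\in\mathcal G_m}\|r_{u,g}\|^2. \tag{1}$$

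The residual is linear in $(u,g)$. In the bases $t^\beta/\sqrt{\beta!}$ and $z^\alpha t^\beta/\sqrt{\alpha!\beta!}$ it has the form $Au-B\gamma$, where $\gamma$ holds the coefficients of $g$. The entries of $A$ and $B$ are fixed multiples of moments of $Z$. Hence
$$K_{m,D}=A^T(I-P)A, \tag{2}$$
where $P$ is the orthogonal projector on the column space of $B$. For fixed $m$ and $D$, these matrices have size polynomial in $p$.

A nonsingular affine transformation of $X$ changes $Z$ to $UZ$, with $U$ orthogonal. Both $\mathcal G_m$ and the norm are invariant under $(z,t)\mapsto(Uz,Ut)$, so $K_{m,D}$ changes to $UK_{m,D}U^T$. The new matrix therefore has the same invariance as $K$.

## 3. The eigenvectors of the residual matrix and the cluster structure

Suppose that, with probability $\pi_j>0$, the vector $X$ is distributed as
$$\mu_j+V_j^{1/2}Y_j,\qquad j=1,\dots,k. \tag{3}$$
Here $V_j$ is positive definite and $Y_j$ is spherical with identity covariance matrix. The laws of the $Y_j$ may differ and need not have densities. Write
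$$\delta_j=\Sigma^{-1/2}(\mu_j-\mu),\qquad W_j=\Sigma^{-1/2}V_j\Sigma^{-1/2},\qquad \Delta=\langle\delta_1,\dots,\delta_k\rangle,\qquad q=\dim\Delta .$$

Fisher's subspace is $\Phi=\bar V^{-1}\langle\mu_1-\mu,\dots,\mu_k-\mu\rangle$, where $\bar V=\sum\pi_jV_j$. Since $\Sigma=\bar V+\sum\pi_j(\mu_j-\mu)(\mu_j-\mu)^T$, the matrix $\Sigma\bar V^{-1}$ maps the span of the $\mu_j-\mu$ onto itself. Consequently $\Phi=\Sigma^{-1/2}\Delta$, as in [15].

### 3.1. Arbitrary scatter matrices and generators

**Theorem 1.** *Let $p\ge2$, and let $X$ follow (3) with at most $k$ groups and distinct centres. Suppose that*
$$m\ge330k^5,\qquad D\ge162k^3(k+m)^2,$$
*and that $X$ has finite moments of order $m+D$. Then*
$$K_{m,D}\,u=0\quad\Longleftrightarrow\quad u\in\Delta^\perp. \tag{4}$$
*Thus $K_{m,D}$ has exactly $q$ nonzero eigenvalues. If $u_1,\dots,u_q$ are corresponding orthonormal eigenvectors, then $\Phi=\Sigma^{-1/2}\langle u_1,\dots,u_q\rangle$.*

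The proof is in Appendices A and B. For one implication we show that an identity satisfied by the mixture up to degree $D$ forces its constant term to vanish in every group. That term is $u^T\delta_j$. For the other we show that each $u\perp\Delta$ has a correction $g$ that works in all the groups at once, whatever their generators.

The restriction $p\ge2$ is needed, because the uniform law on an interval is both one symmetric group and a mixture of two. The uniform law on a cube shows in the same way that ellipticity cannot be weakened to central symmetry.

The order of the moments must also grow with $k$, by a construction from [8]. Let $x_j,\pi_j$ be the nodes and weights of $k$-point Gaussian quadrature for $N(0,1)$. For $0<a<1$ and a unit vector $v$, the mixture $\sum\pi_jN(ax_jv,I-a^2vv^T)$ has the moments of $N(0,I)$ through order $2k-1$. For $k\ge2$ its Fisher direction is $v$, which these moments cannot reveal.

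### 3.2. Cases in which lower orders suffice

Theorem 1 covers every configuration of distinct centres with moments of order $O(k^{13})$. Much lower orders suffice in typical cases.

**Theorem 2.** *Let $p\ge2$, and let $X$ follow (3) with $k$ groups and finite moments of order $m+D$. Then (4) holds in each of the following cases.*

*(a) The groups are normal with affinely independent means and arbitrary $V_j$, and*
$$m\ge k,\qquad D\ge km+k(k+1)/2-1 .$$

*(b) The generators are arbitrary, the span of $V_1,\dots,V_k$ has a basis $V^{(1)},\dots,V^{(r)}$, and*
$$m\ge2r+1,\qquad D\ge k(m+1)-1 .$$
*In addition:*

*(i) for some $t_0,t_1\in\mathbb R^p$, the $2r$ vectors $V^{(a)}t_0$, $V^{(a)}t_1$ are linearly independent modulo $\langle\mu_1-\mu,\dots,\mu_k-\mu\rangle$;*

*(ii) for some $\nu\in\mathbb C^p$, all the $\nu^TV_j\nu$ vanish and the $\nu^T\mu_j$ are distinct.*

*If $p\ge3k-1$, conditions (i) and (ii) hold for Lebesgue-almost all centres and scatter matrices.*

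The proof is in Appendix C.

**Corollary 1.** *For $p\ge2$ and any two normal groups with different means, $K_{2,6}$ has rank one. Its leading eigenvector, multiplied by $\Sigma^{-1/2}$, is proportional to $(\pi_1V_1+\pi_2V_2)^{-1}(\mu_2-\mu_1)$.*

This is the setting of Sections 3.3 and 4.2 of [15], and here the correction is explicit. Put $\delta=\delta_2-\delta_1$ and $\Gamma=W_2-W_1$. For $u\perp\delta$ the residual vanishes when
$$g(z,t)=\xi(t)^T(\delta_1+W_1t)-\{\xi(t)-u\}^Tz,\qquad \xi(t)=u+\frac{(\delta^T\Gamma t)u-(u^T\Gamma t)\delta}{\delta^T\delta}.$$
If $\Gamma=0$, this is the correction $u^Tt$ that underlies $K$. The remaining terms absorb the difference between the scatter matrices, and the fit (1) finds such terms without estimating $\Gamma$.

### 3.3. Consistency of the eigenvectors of the estimated matrix

Standardize a random sample of size $n$ by its mean and its covariance matrix $\Sigma_n$, and compute $A_n$ and $B_n$ from the sample moments. As $B$ may be rank deficient, a threshold is needed. Choose $\tau_n\to0$ with $\sqrt n\,\tau_n\to\infty$. Let $P_n$ project on the left singular vectors of $B_n$ with singular values above $\tau_n$, and set
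$$K_n=A_n^T(I-P_n)A_n .$$
Let $\Pi_n$ project on the eigenvectors of $K_n$ with eigenvalues above $\tau_n^2$, and let $\Pi$ be the orthogonal projector on $\Delta$.

**Theorem 3.** *Assume the conditions of Theorem 1 or Theorem 2, and finite moments of order $2(m+D)$. Then $\Pr(\operatorname{rank}\Pi_n=q)\to1$, and $\sqrt n(\Pi_n-\Pi)$ has a centred, possibly singular, normal limit. The range of $\Sigma_n^{-1/2}\Pi_n$ is a $\sqrt n$-consistent estimator of $\Phi$.*

**Proof.** The matrices $A_n$, $B_n$ and $\Sigma_n$ are smooth functions of the raw sample moments, so they are asymptotically normal at rate $\sqrt n$. With probability tending to one, exactly $\operatorname{rank}B$ singular values of $B_n$ exceed $\tau_n$. On that event $P_n$ is the projector on a fixed number of leading singular vectors, which is a smooth function of $B_n$ near $B$.

Thus $(I-P_n)A_n$ is asymptotically normal about $(I-P)A$. By (2) and (4), the latter has rank $q$ and row space $\Delta$. The same argument, applied to the right singular vectors of $(I-P_n)A_n$, gives the claims about $\Pi_n$. The last claim follows from $\Phi=\Sigma^{-1/2}\Delta$. ∎

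## 4. Comparison with weighted scatter matrices

The most direct way to modify $K$ is to change its weights, that is, to use
$$K_w=E\{w(Z^TZ)ZZ^T\}.$$
This class contains $K$ and, up to a scalar, the exponentially weighted matrix of [7] that is examined in [15]. None of its nontrivial members is exact, even for two normal groups.

**Proposition 1.** *Let $p\ge2$, and let $w$ be continuous on $[0,\infty)$ with at most polynomial growth. If $\delta_2-\delta_1$ is an eigenvector of $K_w$ for every mixture of two normal groups with different means, then $w$ is constant.*

The proof is in Appendix D. A constant weight makes $K_w$ a multiple of the identity.

## 5. Discussion

In model (3) with $p\ge2$, distinct centres and enough moments, Fisher's subspace is an eigenvector problem whether or not the scatter matrices agree. The bounds in Theorem 1 establish this in general, but they are far too large for direct use. The gap between $O(k^{13})$ and the lower bound $2k$ remains open, and groups with the same centre and different shapes are not covered.

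Theorem 3 concerns a fixed distribution, and we have not studied finite samples. High-order moments are variable, so in applications one would begin with the orders in Theorem 2.

## Appendix A. Separating the groups by differential operators

Throughout Appendices A and B, $p\ge2$ and the $\delta_j$ are distinct. Write $W_j(t)=t^TW_jt$ and $\partial_a=\partial/\partial t_a$. Let $\mathcal A_m$ be the real span of the operators $t^\beta\partial^\alpha$ with $|\alpha|+|\beta|\le m$. Then $\mathcal A_m\mathcal A_{m'}\subset\mathcal A_{m+m'}$.

The *rotation fields* of $W_j$ are the operators $(\Omega t)^T\partial$ with $W_j\Omega$ skew-symmetric. We use the following fact twice.

**(R)** *A rational function annihilated by all rotation fields of $W_j$ is a rational function of $W_j(t)$.*

Indeed, such a function is invariant under the compact connected group that these fields generate. So are its numerator and denominator in lowest terms, because that group has no nontrivial continuous real character. For $p\ge2$ the group is transitive on each ellipsoid $W_j(t)=\text{const}$, so its invariant polynomials are polynomials in $W_j(t)$.

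Let $F=\mathbb R(t_1,\dots,t_p)$. By a *module* we mean an $F$-vector space with commuting additive maps $\partial_1,\dots,\partial_p$ that obey the product rule. A *subquotient* is a quotient of a submodule. Let $\mathcal M_j$ be the module with basis $\varepsilon_j^0,\varepsilon_j^1,\dots$ and
$$\partial_a\varepsilon_j^l=\delta_{ja}\,\varepsilon_j^l+(\partial_aW_j)\,\varepsilon_j^{l+1},$$
where $\delta_{ja}$ is the $a$th coordinate of $\delta_j$. The symbol $\varepsilon_j^l$ stands for $e^{\delta_j^Tt}\psi^{(l)}(W_j(t))$ with $\psi$ unspecified. On elements with polynomial coefficients, substituting any particular $\psi$ commutes with the operators in $\mathcal A_m$.

The *index* of a nonzero element of $\mathcal M_j$ is the largest $l$ that occurs in it. Applying $\partial_1$ raises the index by exactly one. Put $\mathcal M=\mathcal M_1\oplus\dots\oplus\mathcal M_k$.

**Lemma 1.** *A submodule of $\mathcal M$ contains the $k$ components of each of its elements.*

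**Proof.** We first show that $\mathcal M_i$ and $\mathcal M_j$, $i\ne j$, have no common nonzero subquotient $Q$.

We may assume that $Q$ has finite dimension over $F$. To see this, write $Q=N/N'$ with $N'\subset N\subset\mathcal M_j$. If $N'\ne0$, it contains elements of every large index, so it has finite codimension. If $N'=0$, consider for real $\lambda$ the map $\varepsilon_j^l\mapsto\lambda^l\varepsilon$. It is a homomorphism to the one-dimensional module with $\partial_a\varepsilon=(\delta_{ja}+\lambda\partial_aW_j)\varepsilon$, and for some $\lambda$ it is nonzero on $N$. We then replace $Q$ by this one-dimensional quotient.

Let $b$ be a basis of $Q$, of size $r\ge1$. Write $\partial_ab=\Gamma_ab$ and define
$$\omega=\sum_a\operatorname{tr}\Gamma_a\,dt_a .$$
Since the $\partial_a$ commute, $\omega$ is closed. A change of basis by a matrix $T$ adds $d\log\det T$ to it.

Again write $Q=N/N'$ within $\mathcal M_j$. For each index that occurs in $N$ but not in $N'$, choose an element of $N$ with that index and leading coefficient one. These elements give a basis of $Q$. If $\xi\in F^p$ satisfies $\xi^T\nabla W_j=0$, the operator $\xi^T\partial-\xi^T\delta_j$ lowers the index of each of them, or annihilates it. Hence $\sum\xi_a\Gamma_a$ is triangular with all diagonal entries equal to $\xi^T\delta_j$. In this basis, therefore,
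$$\omega=r\,\delta_j^Tdt+f_j\,dW_j\qquad\text{for some }f_j\in F .$$
Closedness gives $df_j\wedge dW_j=0$. By (R), $f_j$ is an even function.

The same reasoning applies within $\mathcal M_i$. Comparing the two bases, we obtain a nonzero $\rho\in F$ with
$$r(\delta_j-\delta_i)^Tdt+f_j\,dW_j-f_i\,dW_i=d\log\rho .$$
Subtracting the pull-back of this equation under $t\mapsto-t$ gives
$$2r(\delta_j-\delta_i)^Tdt=d\log\{\rho(t)/\rho(-t)\}.$$
This makes a nonconstant exponential rational, a contradiction.

Now let $S\subset\mathcal M$ be a submodule. Let $S'$ and $S''$ be its projections on $\mathcal M_j$ and on $\mathcal M''=\bigoplus_{i\ne j}\mathcal M_i$. Then
$$S'/(S\cap\mathcal M_j)\cong S''/(S\cap\mathcal M''),$$
since both are isomorphic to $S/\{(S\cap\mathcal M_j)+(S\cap\mathcal M'')\}$. Suppose this module is nonzero. Filtering $\mathcal M''$ by its partial sums produces a nonzero subquotient of it that is also a subquotient of a single $\mathcal M_i$, $i\neq j$. This has just been excluded, so $S'\subset S$. ∎

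The next lemma makes Lemma 1 effective. It uses a consequence of Macaulay's theorem [5, Theorem 4.2.10]: *if $h$ is the Hilbert function of a quotient of a polynomial ring over a field by a homogeneous ideal, and $h(l)\le l$ for some $l\ge1$, then $h(l+1)\le h(l)$.*

**Lemma 2.** *Let $w_j\in\mathcal M_j$ be zero or have index at most $m$, with polynomial coefficients of degree at most $m$. Put $d(k,m)=81k^3(k+m)^2$. There are a nonzero polynomial $c$ of degree at most $d(k,m)$ and operators $E_1,\dots,E_k\in\mathcal A_{d(k,m)}$ such that*
$$E_jw_j=c\,w_j,\qquad E_jw_i=0\quad(i\ne j).$$

**Proof.** Let $w=\sum w_j$, and let $k'$ be the number of nonzero $w_j$. We may assume $k'\ge1$. Let $S_N$ be the $F$-span of the $\partial^\alpha w$ with $|\alpha|\le N$, and put $h(N)=\dim S_N-\dim S_{N-1}$, with $S_{-1}=0$. The sum $\bigoplus S_N/S_{N-1}$ is a cyclic graded module over a polynomial ring in $p$ variables over $F$, so Macaulay's theorem applies to $h$. Counting indices gives
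$$\dim S_N\le k'(N+m+1). \tag{5}$$

*The function $h$ stabilizes early.* There is an $l_0$ with $1\le l_0\le4k+m$ and $h(l_0)\le l_0$. Otherwise $\dim S_N\ge(N+1)(N+2)/2$ for $N=4k+m$, contrary to (5). From $l_0$ onwards, $h$ is nonincreasing.

By Lemma 1, some $S_{N'}$ contains all the $w_j$. Then $S_{N'+l}$ contains $\partial_1^aw_j$ for all $a\le l$, so it has dimension at least $k'(l+1)$. Together with (5), this shows that the limit of $h$ is $k'$. Moreover, (5) gives
$$\sum_{l\ge l_0}\{h(l)-k'\}\le k'(l_0+m).$$
The terms are nonincreasing nonnegative integers, so $h(l)=k'$ for $l\ge l_0+k'(l_0+m)$. In particular this holds for all $l\ge l_1=8k^2+3km$.

*Each $w_j$ appears early.* Fix $j$ with $w_j\ne0$, and apply the preceding argument also to $w-w_j$, which has $k'-1$ nonzero components. The space $T_N=S_N\cap\mathcal M_j$ is the kernel of the projection from $S_N$ onto the corresponding space for $w-w_j$. Hence
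$$\dim T_N-\dim T_{N-1}=1\qquad(N\ge l_1),$$
and in particular $T_{l_1}\ne0$.

Let $N\ge l_1$, and let $y$ have the largest index in $T_N$. Then $\partial_1y\in T_{N+1}$ has a larger index, so $T_{N+1}=T_N\oplus F\partial_1y$. It follows that $T_{l_1+m}$ contains an element of index at least $m$, and that no later step adds an element of index at most $m$. As $w_j$ lies in some $T_N$, it lies in $T_{l_1+m}$. Thus all the $w_j$ belong to $S_N$ for $N=8k^2+4km$.

*Clearing denominators.* Choose a basis of $S_N$ among the $\partial^\alpha w$, $|\alpha|\le N$. It has at most $k(N+m+1)$ members, whose coordinates are polynomials of degree at most $N+m$. Let $c$ be a nonzero maximal minor of their coordinate matrix. Cramer's rule gives
$$c\,w_j=\sum_{|\alpha|\le N}c_{j\alpha}\,\partial^\alpha w,$$
where $c$ and the $c_{j\alpha}$ are polynomials of degree at most $k(N+m+1)(N+m)$. Take $E_j=\sum c_{j\alpha}\partial^\alpha$ and compare components. The degrees are at most $k(N+m+1)^2$, and $N+m+1\le9k(k+m)$. ∎

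## Appendix B. Proof of Theorem 1

The bounds increase with $k$, so we may assume that there are exactly $k$ groups. By ellipticity there are polynomials $\psi_j$, with $\psi_j(0)=1$, such that
$$M(t)=\sum_j\pi_j\varphi_j(t),\qquad\varphi_j(t)=e^{\delta_j^Tt}\psi_j(W_j(t)),$$
agrees through degree $m+D$ with the formal moment generating function of $Z$. Write $\operatorname{ord}$ for the lowest degree of a nonzero term in a series.

Call $L\in\mathcal A_m$ a *$u$-operator* if $(Ly)(0)=u^T\nabla y(0)$ for every $y$. These are exactly the operators $u^T\partial-g(\partial,t)$ with $g\in\mathcal G_m$, where the powers of $t$ are written on the left. The residual $r_{u,g}$ is the Taylor polynomial of degree $D$ of $LM$. Therefore
$$K_{m,D}\,u=0\iff\operatorname{ord}(LM)>D\ \text{ for some $u$-operator }L. \tag{6}$$
Every $u$-operator satisfies $(L\varphi_j)(0)=u^T\delta_j$.

**The null space is contained in $\Delta^\perp$.** Let $L$ be as in (6). Apply Lemma 2 to $w_j=L\varepsilon_j^0$, with $d=d(k,m)$, and substitute the $\psi_j$. We obtain
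$$E_jLM=\pi_j\,c\,L\varphi_j .$$
The left side has order at least $D+1-d$, while $\operatorname{ord}c\le d$. Since $D\ge2d$, we get $(L\varphi_j)(0)=0$. Thus $u^T\delta_j=0$ for all $j$.

**The null space contains $\Delta^\perp$.** Fix $u\perp\Delta$. Let $\mathcal R$ be the set of operators with polynomial coefficients that annihilate $\varepsilon_1^0,\dots,\varepsilon_k^0$. They annihilate $M$, so by (6) it suffices to find a $u$-operator in $\mathcal R$. By finite-dimensional duality, one exists if $u^T\nabla y(0)=0$ for every polynomial $y$ of degree at most $m$ that satisfies
$$(Ly)(0)=0\qquad\text{for all }L\in\mathcal R\cap\mathcal A_m .$$
Fix such a $y$. If $L\in\mathcal R$, then $\partial^\alpha L\in\mathcal R$, and so
$$\operatorname{ord}(Ly)\ge m-l+1\qquad\text{for }L\in\mathcal R\cap\mathcal A_l,\ l\le m. \tag{7}$$

*Step 1: $y$ splits into elliptical terms, possibly with poles.* We work in the field of formal sums $\sum_{l\ge l'}f_l$, where $l'$ is an integer and $f_l$ is a homogeneous rational function of degree $l$. Derivatives act term by term, and $\operatorname{ord}$ is additive on products.

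Apply Lemma 2 to $w_j=\varepsilon_j^0$, now with $d=d(k,0)=81k^5$. Put
$$y_j=E_jy/c,\qquad s=m-4d-1,$$
and note that $s\ge\max(k,2)$. The operator $c-\sum E_j$ lies in $\mathcal R\cap\mathcal A_d$. By (7), $\operatorname{ord}(y-\sum y_j)\ge m-2d+1\ge s$.

Let $W_j\Omega$ be skew-symmetric, and put $J=(\Omega t)^T(\partial-\delta_j)$. Since $J\varepsilon_j^0=0$, the operator
$$L=cJE_j-\{(\Omega t)^T\nabla c\}E_j$$
belongs to $\mathcal R\cap\mathcal A_{2d+2}$. Also $Ly=c^2Jy_j$. Hence (7) gives $\operatorname{ord}(Jy_j)\ge s$.

Rotation fields preserve the degree of homogeneity, and $Jy_j=e^{\delta_j^Tt}(\Omega t)^T\partial\,(e^{-\delta_j^Tt}y_j)$. Thus every homogeneous part of $e^{-\delta_j^Tt}y_j$ of degree below $s$ is annihilated by all rotation fields of $W_j$. By (R), it is a constant times an integer power of $W_j(t)$. So there are Laurent polynomials $\chi_j$ with
$$y=\sum_je^{\delta_j^Tt}\chi_j(W_j(t))+\text{terms of degree at least }s. \tag{8}$$

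*Step 2: there are no poles.* In (8) we may rescale the $W_j$ so that proportional ones are equal. Suppose that some $\chi_j$ contains a negative power, and let $W$ be its quadratic form. Let $-a<0$ be the lowest exponent among the $\chi_j$ with $W_j=W$, and let $\gamma_j$ be its coefficient in each of them.

Choose a real plane on which nonproportional forms $W_j$ remain nonproportional and the linear forms $\delta_j^Tt$ remain distinct. A generic plane has these properties. In its complexification take $\nu\ne0$ with $W(\nu)=0$. The real and imaginary parts of $\nu$ span the plane, so the numbers $\delta_j^T\nu$ are distinct. A real quadratic form that vanishes at $\nu$ also vanishes at $\bar\nu$, and so is a multiple of $W$ on the plane. Hence $W_j(\nu)\ne0$ whenever $W_j\ne W$.

Multiply (8) by $W(t)^a$ and evaluate its homogeneous parts at $\nu$. The left side vanishes, and so do the terms with $W_j\ne W$. Since $s\ge k$, we obtain
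$$\sum_{j:\,W_j=W}\gamma_j(\delta_j^T\nu)^l=0,\qquad l=0,\dots,k-1 .$$
This Vandermonde system forces all the $\gamma_j$ to vanish, a contradiction.

The $\chi_j$ are therefore polynomials. As $s\ge2$, (8) gives $\nabla y(0)=\sum\chi_j(0)\delta_j\in\Delta$. Hence $u^T\nabla y(0)=0$, which proves (4). The other assertions follow from the symmetry of $K_{m,D}$ and $\Phi=\Sigma^{-1/2}\Delta$. ∎

## Appendix C. Proof of Theorem 2

We use (6) and the following construction. Let $G(t)$ be a matrix with $r$ rows whose entries are affine in $t$. Suppose that $G(t_0)H=I_r$ and $G(t_0)v=0$. Then
$$\xi(t)=\det\{G(t)H\}\,v-H\operatorname{adj}\{G(t)H\}\,G(t)v \tag{9}$$
has degree at most $r$ and satisfies $G(t)\xi(t)=0$ and $\xi(t_0)=v$. If $G$ is linear, $\xi$ is homogeneous of degree $r$.

**(a)** Here we may take $\varphi_j=e^{q_j}$, with $q_j(t)=\delta_j^Tt+W_j(t)/2$. Let $G(t)$ have rows $(\nabla q_j-\nabla q_1)^T$, $j=2,\dots,k$. By affine independence, $G(0)$ has full row rank. For $u\perp\Delta$, use (9) with $t_0=0$ and $v=u$. Then
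$$L=\xi(t)^T(\partial-\delta_1-W_1t)$$
is a $u$-operator in $\mathcal A_k$ that annihilates every $\varphi_j$.

Conversely, let $L$ be a $u$-operator and suppose that some $u^T\delta_j\ne0$. We have $L\varphi_j=R_je^{q_j}$, where $R_j$ is a polynomial of degree at most $m$ and $R_j(0)=u^T\delta_j$. Restrict to a line through the origin on which the forms $\delta_j^Tt$ are distinct. On it, $k'\ge1$ of the functions $\pi_jR_je^{q_j}$ are nonzero, and these are linearly independent.

Their Wronskian is an exponential times a nonzero polynomial of degree at most $k'm+k'(k'-1)/2$. Replacing one function by the sum $LM$ shows that the Wronskian vanishes at zero to order at least $\operatorname{ord}(LM)-(k'-1)$. Hence
$$\operatorname{ord}(LM)\le km+k(k+1)/2-1\le D,$$
and $K_{m,D}u\ne0$ by (6).

**(b)** Conditions (i) and (ii) are affine invariant, so we use them in standardized coordinates, with basis $W^{(1)},\dots,W^{(r)}$.

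Let $G(t)$ be the map on $\Delta^\perp$ given by $v\mapsto(v^TW^{(a)}t)_{a\le r}$. By (i), $G(t_0)$ and $G(t_1)$ have rank $r$, and their kernels together span $\Delta^\perp$. For $v\in\ker G(t_0)$, formula (9) gives a homogeneous field $\xi(t)\in\Delta^\perp$ that is orthogonal to every $W_jt$. Thus $\xi^T\partial$ annihilates every $\varphi_j$, and so does
$$L=\frac1{r!}(t_0^T\partial)^r\circ(\xi^T\partial)\in\mathcal A_{2r+1}.$$
By homogeneity, $(Ly)(0)=\xi(t_0)^T\nabla y(0)$, so $L$ is a $v$-operator. The same holds for $t_1$. Adding two such operators treats any $u\in\Delta^\perp$.

Conversely, let $L$ be as in (6), and restrict to the complex line $t=x\nu$. There every $W_j(t)$ vanishes, so
$$(L\varphi_j)(x\nu)=R_j(x)\,e^{x\delta_j^T\nu},$$
with $R_j$ a polynomial of degree at most $m$. Thus $(LM)(x\nu)$ solves a linear differential equation of order $k(m+1)$ with constant coefficients. It vanishes through degree $k(m+1)-1$, so it is zero. The exponents are distinct, so every $R_j$ is zero, and $u^T\delta_j=R_j(0)=0$.

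Finally, let $p\ge3k-1$. Condition (i) holds if the $3k-1$ vectors $V_je_1$, $V_je_2$ $(j\ge1)$ and $\mu_j-\mu_1$ $(j\ge2)$ are independent. This is the nonvanishing of a polynomial in the centres and the symmetric matrices $V_j$. That polynomial is not identically zero: take $V_1=I$ and make the other vectors distinct members of $e_3,\dots,e_p$. For (ii), any $k<p$ quadratic forms have a common zero $\nu\ne0$ in $\mathbb C^p$. For that $\nu$, the $\nu^T\mu_j$ are distinct for almost all centres. ∎

## Appendix D. Proof of Proposition 1

Take $\gamma_1>0>\gamma_2>-1$, and choose the weights so that $\pi_1\gamma_1+\pi_2\gamma_2=0$. Consider
$$\pi_1N\big(\eta(e_1+e_2),\,I+\gamma_1e_1e_1^T\big)+\pi_2N\big(0,\,I+\gamma_2e_1e_1^T\big).$$
As $\eta\to0$, we have $\Sigma\to I$, and $K_w$ converges to its value at $\eta=0$. That limit is diagonal by symmetry, and it has $e_1+e_2$ as an eigenvector. Its first two diagonal entries are therefore equal.

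For $Y\sim N(0,I+\gamma e_1e_1^T)$ and $\lambda\ge0$, a direct calculation gives
$$E\{(Y_1^2-Y_2^2)e^{-\lambda Y^TY}\}=\gamma\,\{1+2\lambda(1+\gamma)\}^{-3/2}(1+2\lambda)^{-(p+1)/2}.$$
By uniqueness of Laplace transforms,
$$E\{(Y_1^2-Y_2^2)\,w(Y^TY)\}=\gamma\,h(\gamma),\qquad h(\gamma)=E\,w\{(1+\gamma)\chi^2_3+\chi^2_{p+1}\},$$
with independent chi-squared variables. Equality of the diagonal entries now gives $h(\gamma_1)=h(\gamma_2)$. Hence $h$ is constant, and after subtracting this constant from $w$ we may assume $h=0$.

Completeness of the gamma scale family gives $E\,w(x+\chi^2_{p+1})=0$ for all $x\ge0$. With $\alpha=(p+1)/2$, this reads
$$\int_x^\infty w(y)\,e^{-y/2}(y-x)^{\alpha-1}dy=0 .$$
Multiplying by $x^l$ and integrating over $x\ge0$ shows that all moments of the signed measure $w(y)e^{-y/2}y^\alpha dy$ vanish. This measure has a finite exponential moment, so $w=0$. ∎
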